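\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lexp}{\Lambda_{\exp}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}

\title{The variational limit of two-layer neural networks\\ for extensive Schr\"odinger eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, to leading order in the dimension $d$, the lowest energy that a two-layer neural network of subexponential width can reach for the Neumann operator $-\Delta+W$ on $[0,1]^d$. The network represents the wave function itself, and its activation functions and weights are unrestricted. The potential is assumed to be extensive, in the sense that changing one coordinate changes $W$ by at most a constant independent of $d$. We prove that the infimum of the Rayleigh quotient over networks of width $e^{o(d)}$ equals, up to $o(d)$, its minimum over single exponential neurons $e^{z\cdot x}$.

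Suppose in addition that the ground-state energy lies below the energy of the constant function by an amount proportional to $d$. This holds for every nontrivial translation-invariant chain with bounded nearest-neighbor interaction. Then, for some $c>0$ and all large $d$, every network of width at most $e^{cd}$ misses the ground-state energy by at least $cd$, and its overlap with the ground state is exponentially small. The exponential order of the width is sharp.

We also show that, for any bounded potential, canonical tensors reach the energy of two-layer networks with an overhead polynomial in the dimension, the oscillation of $W$ and the inverse accuracy.
\end{abstract}

\section{Introduction}

Dus and Ehrlacher \cite{DE} proposed to compute the ground state of the Neumann problem
\begin{equation}\label{eq:eig}
\left\{
\begin{aligned}
-\Delta u^\star+Wu^\star&=\lambda_1u^\star&&\text{in }\Omega:=[0,1]^d,\\
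\partial_nu^\star&=0&&\text{on }\partial\Omega,
\end{aligned}
\right.
\end{equation}
by minimizing the energy over two-layer neural networks. They adapt the mean-field approach of Chizat and Bach \cite{CB} to the normalization constraint and construct a constrained Wasserstein gradient curve. Under a support condition on the initial measure, they show that the limit of this curve, when it exists, represents an eigenfunction. The choice of architecture rests on a theorem of Lu and Lu \cite{LL}: the ground state inherits Barron regularity from the potential, and sufficiently regular Barron functions are approximated in $H^1$ by networks of width $m$ at the rate $m^{-1/2}$ in every dimension.

The experiments of \cite{DE} use potentials that depend on at most two coordinates, and two questions are explicitly left open there. Does the method scale to potentials that involve all $d$ coordinates, such as the H\'enon--Heiles systems suggested as an application? And how does it compare with tensor methods? The Barron estimate does not decide the first question, because its constant is the Barron norm of $u^\star$, which may grow with $d$. A large Barron norm does not decide it either. The function $e^{x_1+\dots+x_d}$, normalized in $L^2(\Omega)$, has an exponentially large Barron norm and consists of one neuron.

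We answer the first question negatively for \emph{extensive} potentials, those that change by at most a constant $J$ when one coordinate is changed. This class contains lattice systems with bounded finite-range interactions, and bounded pair interactions in the mean-field scaling. No smoothness, weak coupling or uniform spectral gap is assumed.

Our first contribution is a formula for the best energy. Let $\Lambda_m$ be the infimum of the Rayleigh quotient over all sums of $m$ ridge functions $g_j(w_j\cdot x)$, and let $\Lexp$ be its minimum over the functions $e^{z\cdot x}$, $z\in\R^d$. For every extensive potential we prove that
\begin{equation}\label{eq:intro}
0\le\frac{\Lexp-\Lambda_m}{d}\le C(J)\left(\frac{\log(2md)}{d}\right)^{1/7}.
\end{equation}
Thus $e^{o(d)}$ neurons give the same energy per coordinate as one well-chosen neuron, asymptotically. The profiles $g_j$ and the weights $w_j$ are unrestricted, so the bound applies to every training algorithm.

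Our second contribution compares networks with the true ground state. We assume here that $\lambda_1\le\int_\Omega W-\gamma d$ for some $\gamma>0$, which says that the constant function does not already solve the problem to leading order. For large $d$, networks of width at most $e^{cd}$ then make an energy error of at least $cd$ and are exponentially close to being orthogonal to $u^\star$. Here $c>0$ depends only on $J$ and $\gamma$. As an illustration, sum the first benchmark potential of \cite{DE} over all coordinates:
\[
W(x)=100\sum_{i=1}^d\cos(2\pi x_i).
\]
Its Barron norms grow linearly in $d$, its ground state is a tensor of rank one, and $\lambda_1\le-53d$. Yet $\Lambda_m/d\to0$ whenever $\log m=o(d)$.

Our third contribution consists of two complements. For every bounded potential, canonical tensors reach the energy $\Lambda_m$ with a rank that exceeds $m$ by a factor polynomial in $d$, the oscillation of $W$ and the inverse accuracy. This answers the second question as far as approximation power is concerned. Moreover, under the two assumptions above, infinite width does not help: the gradient curve of \cite{DE} needs exponential time to approach $\lambda_1$, unless its initial second moment or initial energy is exponentially large.

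Exponential width lower bounds for two-layer networks go back to Eldan and Shamir \cite{ES}. Their argument, extended in \cite{VJOB}, allows arbitrary weights and uses heavy-tailed input distributions. The bounds of \cite{Da,SRV} hold on compact sets when the weights are exponentially bounded. The recent preprint \cite{DS} treats uniform distributions on cubes and arbitrary square-integrable ridge profiles. The absence of restrictions on the weights is therefore not new in itself, and we claim no priority for the elementary dimension count (Lemma~\ref{lem:fourier}) that provides it here. These works bound the $L^2$ error for targets constructed for that purpose. Limitations of neural quantum states on spin configurations are proved in \cite{Paul} for networks with few nonlinearities, and in \cite{Wang} under growth conditions on activations and parameters. To our knowledge, neither the value of the variational problem nor a width lower bound for the ground state of every potential in a class as large as ours was known.

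The proof of \eqref{eq:intro} divides the cube into small cells. Under the probability density $u^2$, the cell containing a point and the position of the point inside that cell turn out to share little information, up to a small truncation of $u$. Together with a bound on the kinetic energy, this forces $u^2$ to behave like a mixture of exponential densities. Several ingredients come from earlier work. Conditioning on a few coordinates to remove correlations is due to \cite{Mo,RT}. Brand\~ao and Harrow \cite{BH} used it to approximate the energy of weakly entangled states by that of product states, and their theorem is the closest in spirit to ours. We cut between two scales of each coordinate instead of between particles, and so obtain an obstruction even when $u^\star$ is a product state. Decompositions of low-complexity measures into tilts or products appear in \cite{El,Au}, rank arguments for networks in \cite{CSS}, and the link between independent digits and exponential densities in \cite{Ma}.

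Section~\ref{sec:notation} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:rank} establishes the low-rank structure of networks. Section~\ref{sec:energy} proves the energy estimates, and Section~\ref{sec:orth} the orthogonality to the ground state. Examples are given in Section~\ref{sec:examples}.

\medskip
\underline{\textbf{Notation:}} The letters $C$ and $c$ denote positive constants that may change from line to line and never depend on $d$ or $m$. In the proofs they may depend on $J$; any other dependence is indicated. The symbol $\|\cdot\|$ denotes the $L^2$ norm.

\section{Preliminaries and notation}\label{sec:notation}

\subsection{Problem setting}

Throughout, $d\ge2$ and $W:\Omega\to\R$ is bounded and Borel. The Rayleigh quotient of a real function $u\in H^1(\Omega)\setminus\{0\}$ is
\[
R(u):=\frac{1}{\|u\|^2}\int_\Omega|\nabla u|^2+Wu^2\,dx .
\]
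On the unit sphere of $L^2(\Omega)$ it is twice the energy of \cite{DE}. Its minimum is the lowest eigenvalue $\lambda_1$ of the Neumann operator $H:=-\Delta+W$. This eigenvalue is simple, and $u^\star$ denotes the nonnegative eigenfunction with $\|u^\star\|=1$. By even reflection, elliptic regularity and Harnack's inequality, $u^\star$ is $C^1$ and positive on the closed cube. We put $\overline W:=\int_\Omega W=R(1)$.

\begin{hypothesis}[Extensive potential]\label{hyp:J}
There is $J>0$ such that $|W(x)-W(x')|\le J$ whenever $x,x'\in\Omega$ differ in only one coordinate.
\end{hypothesis}

\begin{hypothesis}[Nontrivial problem]\label{hyp:gamma}
There is $\gamma>0$ such that $\lambda_1\le\overline W-\gamma d$.
\end{hypothesis}

The results of Section~\ref{sec:main} are unaffected by adding a constant to $W$. In their proofs we assume $\inf W=0$. Under Hypothesis~\ref{hyp:J} we then have
\begin{equation}\label{eq:normalization}
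0\le W\le Jd,\qquad\|\nabla u^\star\|^2\le\lambda_1\le Jd .
\end{equation}
We also use the bounded differences inequality \cite{McD}: under Hypothesis~\ref{hyp:J},
\begin{equation}\label{eq:mcd}
\int_\Omega e^{\beta(\overline W-W)}\,dx\le e^{\beta^2J^2d/8}\qquad\text{for all }\beta\in\R .
\end{equation}

\subsection{Two-layer networks and exponential neurons}

For $w\in\R^d$, let $\G_w$ be the space of functions in $L^2(\Omega)$ of the form $g(w\cdot x)$ with $g:\R\to\R$ Borel. We set
\[
\Net_m:=\bigcup_{w_1,\dots,w_m\in\R^d}\bigl(\G_{w_1}+\dots+\G_{w_m}\bigr),\qquad
\Lambda_m:=\inf\bigl\{R(u):u\in\Net_m\cap H^1(\Omega),\ u\ne0\bigr\}.
\]
The class $\Net_m$ contains every network $\sum_{j\le m}a_j\sigma(w_j\cdot x+b_j)$ with a locally bounded Borel activation $\sigma$, and in particular those of \cite{DE}.

For $z\in\R$, let $e_z$ be the function $s\mapsto e^{zs}$ normalized in $L^2(0,1)$, and let $\nu_z:=e_z^2\,ds$. For $z\in\R^d$, let $\nu_z:=\nu_{z_1}\otimes\dots\otimes\nu_{z_d}$. The best energy of an exponential neuron is
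\begin{equation}\label{eq:Lexp}
\Lexp:=\min_{z\in\R^d}R(e^{z\cdot x})=\min_{z\in\R^d}\Bigl\{|z|^2+\int_\Omega W\,d\nu_z\Bigr\}.
\end{equation}
The minimum exists by continuity and coercivity. Clearly $\lambda_1\le\Lambda_m\le\Lexp\le\overline W$.

\subsection{Coarse and fine variables}

Let $q\ge1$ be an integer and $h:=1/q$. Almost every $x\in\Omega$ has a unique decomposition
\[
x=h(\xi+\eta),\qquad\xi\in\{0,\dots,q-1\}^d,\quad\eta\in[0,1)^d .
\]
We call $\xi$ the coarse variable and $\eta$ the fine variable, and identify functions of $x$ with functions of $(\xi,\eta)$. Under Lebesgue measure all the $\xi_i$ and $\eta_i$ are independent and uniform. Integrals, norms and densities in these variables refer to the uniform probability measures. The same notation is used on the interval $(0,1)$.

We write $\TV$ for total variation distance, $\KL$ for relative entropy and $I$ for mutual information. For real functions $f,g$ of unit $L^2$ norm and probability densities $p,p'$,
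\begin{equation}\label{eq:hellinger}
\TV(f^2,g^2)=\tfrac12\|f^2-g^2\|_{L^1}\le\|f-g\|,\qquad\|\sqrt p-\sqrt{p'}\|^2\le\KL(p\,|\,p').
\end{equation}
We use the chain rules for $\KL$ and $I$. We also use that $I(\xi;\eta)$ is the smallest relative entropy of the law of $(\xi,\eta)$ with respect to a law under which $\xi$ and $\eta$ are independent.

\section{Main theoretical results}\label{sec:main}

\subsection{The lowest energy of a two-layer network}

\begin{theorem}[Reduction to one neuron]\label{th:main}
Under Hypothesis~\ref{hyp:J}, for all $m\ge1$,
\[
\Lexp-C(J)\,d\left(\frac{\log(2md)}{d}\right)^{1/7}\le\Lambda_m\le\Lexp .
\]
\end{theorem}

\begin{remark}
The value $\Lexp$ is also accessible to a standard activation. A minimizer in \eqref{eq:Lexp} satisfies $z_i^2\le J$, since otherwise replacing $z_i$ by $0$ would lower the energy. Piecewise linear interpolation of the exponential with mesh $1/d$ on the range of $z\cdot x$ therefore uses at most $C(J)d^2$ ReLU units. It changes the function and its gradient by a pointwise relative error $O(1/d)$, so its energy is at most $\Lexp+C(J)$.
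\end{remark}

The next result locates $\Lexp$ with respect to the ground-state energy.

\begin{theorem}[Exponential width is necessary and sufficient]\label{th:gap}
Assume Hypothesis~\ref{hyp:J}.
\begin{itemize}
\item[(i)] Under Hypothesis~\ref{hyp:gamma}, $\Lexp\ge\lambda_1+c(J)\gamma^3d$. Consequently, there are $c>0$ and $d_0$, depending only on $J$ and $\gamma$, such that
\[
\Lambda_m\ge\lambda_1+cd\qquad\text{for all }d\ge d_0\text{ and }m\le e^{cd}.
\]
\item[(ii)] If $0<\varepsilon\le1$ and $m\ge(C(J)/\varepsilon)^d$, then $\Lambda_m\le\lambda_1+\varepsilon d$.
\end{itemize}
\end{theorem}

For a sequence of potentials with a common constant $J$, it follows that networks of width $e^{o(d)}$ reach the energy $\lambda_1+o(d)$ if and only if the constant function does.

\subsection{Orthogonality to the ground state}

A large energy error is compatible with a small $L^2$ error, so the following statement needs its own proof.

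\begin{theorem}\label{th:orth}
Under Hypotheses~\ref{hyp:J} and~\ref{hyp:gamma}, there are $C,c>0$, depending only on $J$ and $\gamma$, such that
\[
|\langle u,u^\star\rangle|\le C\sqrt m\,e^{-cd}\,\|u\|\qquad\text{for all }m\ge1\text{ and }u\in\Net_m .
\]
In particular, $\|u^\star-u\|^2\ge1-C^2me^{-2cd}$ for all $u\in\Net_m$.
\end{theorem}

\subsection{Tensor formats and the constrained gradient curve}

A function has canonical rank at most $N$ if it is a sum of $N$ products $f_1(x_1)\cdots f_d(x_d)$. Its tensor-train ranks are then at most $N$ as well. The next statement requires neither of the two hypotheses.

\begin{proposition}[Comparison with tensors]\label{prop:tensor}
Let $\omega:=\sup W-\inf W$, $m\ge1$ and $0<\varepsilon\le1$. There is a nonzero $v\in H^1(\Omega)$ of canonical rank at most $Cmd(1+\omega)^6\varepsilon^{-4}$ such that $R(v)\le\Lambda_m+\varepsilon$. The constant $C$ is universal.
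\end{proposition}

Finally, we recall the infinite-width dynamics. Let $\sigma$ be the regularized hat activation of \cite{DE}, which is bounded. A probability measure $\mu$ on $\R\times S^{d-1}\times\R$ with finite second moment represents the function
\[
u_\mu(x):=\int a\,\sigma(w\cdot x+b)\,d\mu(a,w,b).
\]
Let $\mu_0$ be compactly supported with $\|u_{\mu_0}\|=1$. By \cite[Theorem~3]{DE} and its proof, the constrained gradient curve $(\mu_t)_{t\ge0}$ is the image of $\mu_0$ under the flow of a velocity field $v_t$, and
\begin{equation}\label{eq:flow}
\|u_{\mu_t}\|=1,\qquad\int_0^t\|v_s\|_{L^2(\mu_s)}^2\,ds=\tfrac12\bigl(R(u_{\mu_0})-R(u_{\mu_t})\bigr).
\end{equation}

\begin{proposition}[Training time at infinite width]\label{prop:flow}
Assume Hypotheses~\ref{hyp:J} and~\ref{hyp:gamma}. If $R(u_{\mu_t})\le\lambda_1+\gamma d/2$, then
\[
2\int a^2\,d\mu_0+t\,\bigl(R(u_{\mu_0})-\lambda_1\bigr)\ge\|\sigma\|_{L^\infty}^{-2}\exp\Bigl(\frac{\gamma^2d}{2J^2}\Bigr).
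\]
\end{proposition}

Proposition~\ref{prop:flow} is elementary and reflects the slow growth of the output weights. Rescaling the weights or changing the optimizer might avoid it, but cannot avoid Theorems~\ref{th:main}--\ref{th:orth}.

\section{Proof of the low-rank structure}\label{sec:rank}

\subsection{Fourier truncation of ridge functions}

For an integer $k\ge1$, let $\Pi_k$ be the orthogonal projector onto the span of the functions $e^{2\pi\ii n\cdot x}$, $n\in\{-k,\dots,k\}^d$. It is a tensor product of one-dimensional projectors, and it maps real functions to real functions.

\begin{lemma}\label{lem:fourier}
\begin{itemize}
\item[(i)] For every $u\in H^1(\Omega)$, periodic or not, $\|u-\Pi_ku\|^2\le\|\nabla u\|^2/k$.
\item[(ii)] For every $w\in\R^d$, the space $\Pi_k\G_w$ has dimension at most $2kd+1$ and has a basis of functions of canonical rank one.
\end{itemize}
\end{lemma}

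\begin{proof}
(i) For $f\in H^1(0,1)$ and $n\ne0$, integration by parts gives
\[
\widehat f(n)=\frac1{2\pi\ii n}\int_0^1f'(s)\bigl(e^{-2\pi\ii ns}-1\bigr)\,ds,
\]
so $|\widehat f(n)|^2\le\|f'\|^2/(2\pi^2n^2)$. Summing over $|n|>k$ proves the claim in one dimension. If $\Pi_k^{(i)}$ is the truncation in $x_i$, then $\|u-\Pi_ku\|^2\le\sum_i\|u-\Pi_k^{(i)}u\|^2$, which gives the general case.

(ii) For $|n|\le k$ and $\zeta\in\R$,
\[
\int_0^1e^{\zeta s}e^{-2\pi\ii ns}\,ds=\kappa(\zeta)L_n(\zeta),\qquad
\kappa(\zeta):=\frac{e^\zeta-1}{\prod_{|l|\le k}(\zeta-2\pi\ii l)},\quad
L_n(\zeta):=\prod_{|l|\le k,\ l\ne n}(\zeta-2\pi\ii l),
\]
where $\kappa$ is extended continuously at $0$. The factor $\kappa$ does not depend on $n$. Hence, for $t\in\R$,
\[
\Pi_ke^{tw\cdot x}=\Bigl(\prod_{i=1}^d\kappa(tw_i)\Bigr)\sum_{n\in\{-k,\dots,k\}^d}\Bigl(\prod_{i=1}^dL_{n_i}(tw_i)\Bigr)e^{2\pi\ii n\cdot x}.
\]
The sum is a function-valued polynomial in $t$ of degree at most $2kd$. Thus all the functions $\Pi_ke^{tw\cdot x}$ lie in a complex space of dimension at most $2kd+1$. They are real, so their real span satisfies the same dimension bound.

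By the Stone--Weierstrass theorem, the functions $e^{tw\cdot x}$, $t\in\R$, span a dense subspace of $\G_w$. Finite-dimensional spaces are closed, so their projections span $\Pi_k\G_w$. Each of these projections is a product of functions of one variable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tensor}]
Here all constants are universal, and $0\le W\le\omega$. Since $R(1)\le\omega$, we can choose $u\in\Net_m\cap H^1(\Omega)$ with $\|u\|=1$ and $R(u)\le\min(\omega,\Lambda_m+\varepsilon/2)$. Let $t:=k^{-1/2}$ and $v:=e^{t\Delta}\Pi_ku$, where $\Delta$ is the Neumann Laplacian. The operator $e^{t\Delta}$ is a tensor product, so $v$ has canonical rank at most $m(2kd+1)$ by Lemma~\ref{lem:fourier}(ii). The spectral theorem and Lemma~\ref{lem:fourier}(i) give
\begin{align*}
\|v-u\|&\le\|u-\Pi_ku\|+\sqrt t\,\|\nabla u\|\le2k^{-1/4}\|\nabla u\|,\\
\|\nabla v\|&\le\|\nabla u\|+t^{-1/2}\|u-\Pi_ku\|\le(1+k^{-1/4})\|\nabla u\|.
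\end{align*}
Set $\delta:=k^{-1/4}\sqrt{1+\omega}$ and recall that $\|\nabla u\|^2\le\omega$. If $\delta\le1/4$, then
\[
\sqrt{R(v)}\le\frac{\sqrt{R(u)}+3\delta\sqrt\omega}{1-2\delta},\qquad\text{and so}\qquad R(v)\le R(u)+C\delta\omega .
\]
It suffices to take $k=\lceil C(1+\omega)^6\varepsilon^{-4}\rceil$ with $C$ large.
\end{proof}

\subsection{Information between the two scales}

Let $\Pi_k^h$ be the orthogonal projector of $L^2(\Omega)$ that applies $\Pi_k$ in the variable $\eta$ for each fixed $\xi$. Lemma~\ref{lem:fourier}(i), used in each cell, gives
\begin{equation}\label{eq:cellerror}
\|u-\Pi_k^hu\|^2\le h^2\|\nabla u\|^2/k\le\|\nabla u\|^2/k .
\end{equation}
A network has the same ridge directions in every cell. The following consequence is the only property of networks needed for the lower bounds in Theorems~\ref{th:main}--\ref{th:orth}.

\begin{lemma}\label{lem:info}
Let $u\in\Net_m$. There are $N\le3mkd$, orthonormal functions $b_1,\dots,b_N$ of $\eta$, and functions $a_1,\dots,a_N$ of $\xi$ such that
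\[
\Pi_k^hu=\sum_{l=1}^Na_l(\xi)b_l(\eta).
\]
If $\Pi_k^hu\ne0$ and $v:=\Pi_k^hu/\|\Pi_k^hu\|$, then $I(\xi;\eta)\le\log N$ under the probability density $v^2$.
\end{lemma}

\begin{proof}
If $u\in\sum_j\G_{w_j}$, then the function $\eta\mapsto u(h\xi+h\eta)$ also belongs to $\sum_j\G_{w_j}$, for every $\xi$. Take for $(b_l)$ an orthonormal basis of $\sum_j\Pi_k\G_{w_j}$, whose dimension is at most $m(2kd+1)$.

Let $p(\xi):=\int v^2\,d\eta$ and $p'(\eta):=N^{-1}\sum_lb_l(\eta)^2$. Both are probability densities, and the Cauchy--Schwarz inequality gives $v^2\le Np(\xi)p'(\eta)$. Therefore $I(\xi;\eta)\le\KL(v^2\,|\,p\otimes p')\le\log N$.
\end{proof}

\section{Proof of the energy estimates}\label{sec:energy}

\subsection{Rigidity in one dimension}

Let $\mathcal K$ be a finite-dimensional real Hilbert space. For $F\in L^2(0,1;\mathcal K)$, define the factorization defect
\[
D_h(F):=\inf\bigl\{\|F-a(\xi)g(\eta)\|\ :\ a:\{0,\dots,q-1\}\to\mathcal K,\ g\in L^2(0,1)\bigr\}.
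\]
Exponentials have zero defect. The next lemma is an approximate converse. Continuity across the cell boundaries forces the coarse factor to be nearly a geometric progression.

\begin{lemma}\label{lem:rigid}
Let $F\in H^1(0,1;\mathcal K)$ satisfy $\|F\|=1$ and $\|F'\|\le M$. There are $z\in\R$ with $|z|\le\|F'\|$ and a unit vector $\phi\in\mathcal K$ such that
\[
\|F-e_z\phi\|\le C(M)\Bigl(h+\sqrt{D_h(F)/h}\Bigr).
\]
The constant depends neither on $\mathcal K$ nor on $h$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $M$. Put $D:=D_h(F)$ and $\delta:=h+\sqrt{D/h}$. We may assume that $\delta$ is smaller than a suitable constant, since otherwise $z=0$ and any unit vector $\phi$ will do. In particular $D\le h$.

Let $\mathcal A$ be the space of maps $a:\{0,\dots,q-1\}\to\mathcal K$, with the norm $|a|_{\mathcal A}^2:=h\sum_\xi|a(\xi)|^2$. Define $G\in H^1(0,1;\mathcal A)$ by $G(\eta)(\xi):=F(h\xi+h\eta)$. Then $\|G\|=1$ and $\|G'\|=h\|F'\|$. Since $\mathcal A$ has finite dimension, the infimum defining $D$ is attained with $|a|_{\mathcal A}=1$ and $g=\langle G,a\rangle_{\mathcal A}$. The remainder $r:=G-ga$ is pointwise orthogonal to $a$, so
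\[
\|r\|=D,\qquad\|g\|^2=1-D^2,\qquad\|g'\|^2+\|r'\|^2=h^2\|F'\|^2 .
\]
It follows that
\begin{equation}\label{eq:trace}
\sup_{[0,1]}|r|_{\mathcal A}^2\le\|r\|^2+2\|r\|\,\|r'\|\le CDh .
\end{equation}
The oscillation of $g$ is at most $hM$. After changing the signs of $a$ and $g$ if necessary, we thus have $|g-1|\le Ch\le1/2$ on $[0,1]$. Define
\[
z:=\frac1h\log\frac{g(1)}{g(0)},\qquad\text{so that}\qquad|z|\le\frac{\|g'\|}{h\min g}\le\|F'\|+Ch .
\]

Continuity of $F$ gives $G(1)(\xi)=G(0)(\xi+1)$ for $\xi\le q-2$. Equivalently,
\[
a(\xi+1)=e^{zh}a(\xi)+\rho(\xi),\qquad\rho(\xi):=\frac{r(1)(\xi)-r(0)(\xi+1)}{g(0)} .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:trace},
\[
\sum_\xi|\rho(\xi)|\le Ch^{-1}\sup_{[0,1]}|r|_{\mathcal A}\le C\sqrt{D/h}.
\]
Solving the recursion yields $|a(\xi)-e^{zh\xi}a(0)|\le C\delta$ for every $\xi$. Since $|a|_{\mathcal A}=1$, this implies $|a(0)|\le C$. Using $\|r\|\le h$ and $|g-1|\le Ch$, we obtain
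\[
\|F-e^{z\,\cdot}\,a(0)\|\le C\delta .
\]
Replacing $z$ by the nearest point of $[-\|F'\|,\|F'\|]$ changes the left-hand side by at most $Ch$. Normalizing the approximating function at most doubles it.
\end{proof}

\subsection{Comparison of potential energies}

For a probability measure $P$ on a product of $d$ spaces, let $P^{\le i}$ and $P^{<i}$ be its marginals on the first $i$ and the first $i-1$ factors. Let $W_h(\xi):=\int W\,d\eta$. Under Hypothesis~\ref{hyp:J}, $W_h$ changes by at most $J$ when one coordinate $\xi_i$ is changed.

\begin{lemma}\label{lem:compare}
\begin{itemize}
\item[(i)] Let $\Psi$ be a measurable function on a product of $d$ spaces that changes by at most $J$ when one coordinate is changed. For every probability measure $P$ and every product probability measure $Q=Q_1\otimes\dots\otimes Q_d$,
\[
\Bigl|\int\Psi\,dP-\int\Psi\,dQ\Bigr|\le2J\sum_{i=1}^d\TV\bigl(P^{\le i},P^{<i}\otimes Q_i\bigr).
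\]
\item[(ii)] Under Hypothesis~\ref{hyp:J}, every $u\in H^1(\Omega)$ with $\|u\|=1$ satisfies
\[
\Bigl|\int_\Omega(W-W_h)u^2\Bigr|\le2Jh\sqrt d\,\|\nabla u\| .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) The measures $P_i:=P^{\le i}\otimes Q_{i+1}\otimes\dots\otimes Q_d$ interpolate between $P_0=Q$ and $P_d=P$. The measures $P_i$ and $P_{i-1}$ have the same marginal on the coordinates other than $i$. In $\int\Psi\,d(P_i-P_{i-1})$ we may therefore subtract from $\Psi$ its value with the $i$-th coordinate frozen. The new integrand is bounded by $J$, so the integral is at most $2J\TV(P_i,P_{i-1})$ in absolute value. Sum over $i$.

(ii) Let $M_i$ denote averaging over $\eta_i$. Then $W-W_h=\sum_iY_i$, where $Y_i:=M_1\cdots M_{i-1}(W-M_iW)$ satisfies $|Y_i|\le J$ and $M_iY_i=0$. The Poincar\'e inequality on intervals of length $h$ gives
\[
\Bigl|\int Y_iu^2\Bigr|\le J\|u^2-M_i(u^2)\|_{L^1}\le Jh\|\partial_i(u^2)\|_{L^1}\le2Jh\|\partial_iu\| .
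\]
Sum over $i$ and use the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Reduction to one neuron}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Only the lower bound needs a proof. Put $\vartheta:=\log(2md)/d$, and note that $1/d\le\vartheta$. Since $0\le\Lambda_m\le\Lexp\le Jd$, we may assume that $\vartheta$ is smaller than a constant depending on $J$. Choose $q:=\lceil\vartheta^{-1/7}\rceil$, so that
\[
h\le\vartheta^{1/7}\le2h .
\]
Let $u\in\Net_m\cap H^1(\Omega)$ satisfy $\|u\|=1$ and $R(u)\le\Lexp$. Then $\|\nabla u\|^2\le Jd$. We must show that $\Lexp\le R(u)+Chd$.

\medskip
\noindent\emph{Step 1: choice of the conditioning variables.}
Take $k:=d^2$. By \eqref{eq:cellerror}, $\|u-\Pi_k^hu\|^2\le J/d<1$. The function $v$ of Lemma~\ref{lem:info} is therefore well defined, and
\[
\|u-v\|^2\le4J/d,\qquad I(\xi;\eta)\le\log(3md^3)\le3\vartheta d .
\]
All mutual informations in this proof are computed under $v^2$.

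For $0\le j<d$, let $I_j$ be the average of $I(\xi;\eta_i\,|\,\eta_A)$ over all $A\subset\{1,\dots,d\}$ with $|A|=j$ and all $i\notin A$. Averaging the chain rule over all orderings of the coordinates gives $\sum_jI_j=I(\xi;\eta)$. One of the first $\lceil hd\rceil$ terms is thus at most $3\vartheta/h$. Hence there is a set $A$ with
\begin{equation}\label{eq:pinning}
|A|\le hd,\qquad\sum_{i\notin A}I(\xi;\eta_i\,|\,\eta_A)\le3\vartheta d/h .
\end{equation}
We write $y:=\eta_A$. Let $\varrho$ be the density of $y$ under $u^2$, and let $\E$ denote integration against $\varrho(y)\,dy$.

\medskip
\noindent\emph{Step 2: functions of one coordinate.}
For $i\notin A$, let
\[
U_i(\xi,\eta_i,y):=\Bigl(\int u^2\prod_{l\notin A\cup\{i\}}d\eta_l\Bigr)^{1/2},
\]
and define $\widetilde U_i$ in the same way from $v$. The reverse triangle inequality gives $\|U_i-\widetilde U_i\|\le\|u-v\|$. The quantity $I(\xi;\eta_i\,|\,y)$ is the relative entropy of $\widetilde U_i^2$ with respect to a density of the form $a(\xi,y)^2g(\eta_i,y)^2$, with $a,g\ge0$. By \eqref{eq:hellinger},
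\begin{equation}\label{eq:Ui}
\|U_i-ag\|^2\le2I(\xi;\eta_i\,|\,y)+8J/d .
\end{equation}

Now recombine $(\xi_i,\eta_i)$ into $x_i$. Let $\mathcal K_i$ be the $L^2$ space of functions of $\xi_{-i}:=(\xi_l)_{l\ne i}$. For $\varrho(y)>0$, regard
\[
F_{i,y}:=U_i(\cdot,\cdot,y)/\sqrt{\varrho(y)}
\]
as a function of $x_i\in(0,1)$ with values in $\mathcal K_i$. It has norm one, and its pointwise square is the conditional density of $(x_i,\xi_{-i})$ given $y$ under $u^2$.

The function $U_i$ is the $L^2$ norm of $u$ in variables other than $x_i$, and a norm is $1$-Lipschitz. As in the Hoffmann-Ostenhof inequality \cite{HO}, it follows that $F_{i,y}\in H^1(0,1;\mathcal K_i)$ for almost every $y$, and that
\begin{equation}\label{eq:kinetic}
\E\|F_{i,y}'\|^2\le\|\partial_iu\|^2 .
\end{equation}
Moreover, $\E D_h(F_{i,y})^2\le\|U_i-ag\|^2$. Thus \eqref{eq:pinning} and \eqref{eq:Ui} give $\sum_{i\notin A}\E D_h(F_{i,y})^2\le C\vartheta d/h$. Put $\delta_i(y):=h+\sqrt{D_h(F_{i,y})/h}$. By H\"older's inequality,
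\begin{equation}\label{eq:deltas}
\sum_{i\notin A}\E\,\delta_i\le hd+Cd\,\vartheta^{1/4}h^{-3/4}\le Chd .
\end{equation}

\medskip
\noindent\emph{Step 3: construction of a neuron.}
Fix $y$ outside a null set, and let $P_y$ be the conditional law of $\xi$ given $y$ under $u^2$. Call an index $i$ \emph{regular} if $i\notin A$ and $\|F_{i,y}'\|^2\le2J$. For regular $i$, let $z_i$ and $\phi_i$ be given by Lemma~\ref{lem:rigid} applied to $F_{i,y}$ with $M=\sqrt{2J}$. For all other $i$, set $z_i:=0$. Let $Q_i$ be the law of $\xi_i$ when $x_i$ has law $\nu_{z_i}$, and put
\[
\tau_i:=\TV\bigl(P_y^{\le i},P_y^{<i}\otimes Q_i\bigr)\le1 .
\]

Suppose that $i$ is regular. By Lemma~\ref{lem:rigid} and \eqref{eq:hellinger}, the conditional law of $(x_i,\xi_{-i})$ is within $C\delta_i$ of $\nu_{z_i}\otimes\phi_i^2$ in total variation. Pass from $x_i$ to $\xi_i$ and discard the coordinates beyond $i$. This gives a law $P'$ of $(\xi_l)_{l<i}$ such that $\TV(P_y^{\le i},P'\otimes Q_i)\le C\delta_i$. Then also $\TV(P_y^{<i},P')\le C\delta_i$, and hence $\tau_i\le2C\delta_i$. We also have $z_i^2\le\|F_{i,y}'\|^2$.

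If $i\notin A$ is not regular, then $z_i^2+2J\tau_i\le2J<\|F_{i,y}'\|^2$. In both cases,
\[
z_i^2+2J\tau_i\le\|F_{i,y}'\|^2+C\delta_i\qquad(i\notin A).
\]
For $i\in A$ we simply have $z_i^2+2J\tau_i\le2J$.

\medskip
\noindent\emph{Step 4: conclusion.}
Since $|z|^2\le2Jd$, Lemma~\ref{lem:compare}(ii) applied to the normalized function $e^{z\cdot x}$ gives $\int W\,d\nu_z\le\int W_h\,d\nu_z+Chd$. Next apply Lemma~\ref{lem:compare}(i) with $\Psi=W_h$. Using $|A|\le hd$, we obtain
\begin{align*}
\Lexp\le|z|^2+\int W\,d\nu_z&\le\sum_{i=1}^d(z_i^2+2J\tau_i)+\int W_h\,dP_y+Chd\\
&\le\sum_{i\notin A}\bigl(\|F_{i,y}'\|^2+C\delta_i(y)\bigr)+\int W_h\,dP_y+Chd .
\end{align*}
The last expression does not involve $z$ and is measurable in $y$. Integrate it against $\varrho$, and use \eqref{eq:kinetic}, \eqref{eq:deltas} and Lemma~\ref{lem:compare}(ii):
\[
\Lexp\le\|\nabla u\|^2+\int_\Omega W_hu^2+Chd\le R(u)+Chd .\qedhere
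\]
\end{proof}

\subsection{Distance to the ground-state energy}

A nonconstant exponential violates the Neumann condition, so flattening it near the boundary lowers its energy. We now quantify this.

\begin{proof}[Proof of Theorem~\ref{th:gap}]
(i) Let $z$ be a minimizer in \eqref{eq:Lexp}, so that $z_i^2\le J$. Let $0<\beta\le J^{-1/2}$ and $\ell_i:=\beta|z_i|\le1$. Let $f_i$ be the function $s\mapsto e^{z_i\max(s,\ell_i)}$ normalized in $L^2(0,1)$. Since $f_i^2\ge c$,
\[
\|f_i'\|^2=z_i^2\int_{\ell_i}^1f_i^2\le z_i^2(1-c\ell_i).
\]
Before normalization, $f_i^2$ and $e_{z_i}^2$ differ only on $[0,\ell_i]$, and there by at most $C|z_i|\ell_i$. Hence $\TV(f_i^2,e_{z_i}^2)\le C|z_i|\ell_i^2$. Lemma~\ref{lem:compare}(i), applied to two product measures, gives
\[
\lambda_1\le R(f_1\otimes\dots\otimes f_d)\le\Lexp-(c\beta-C\beta^2)\sum_i|z_i|^3 .
\]
Fix $\beta$ small, and put $\Gamma:=(\Lexp-\lambda_1)/d\in[0,J]$. Then $\sum_i|z_i|^3\le C\Gamma d$, and so $\sum_i|z_i|\le C\Gamma^{1/3}d$.

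Since $\TV(\nu_{z_i},\nu_0)\le C|z_i|$, Lemma~\ref{lem:compare}(i) also gives $\overline W\le\Lexp+C\sum_i|z_i|$. By Hypothesis~\ref{hyp:gamma},
\[
\gamma\le\Gamma+C\Gamma^{1/3}\le C\Gamma^{1/3}.
\]
This is the first assertion. The second follows from it and Theorem~\ref{th:main}.

(ii) Let $K\ge4J+1$, and let $v$ be the projection of $u^\star$ onto the eigenfunctions of the Neumann operator $-\Delta$ with eigenvalue at most $Kd$. By \eqref{eq:normalization}, $\|u^\star-v\|^2\le J/K\le1/4$. Furthermore,
\[
\|\nabla v\|\le\|\nabla u^\star\|,\qquad\int Wv^2\le\int W(u^\star)^2+2Jd\sqrt{J/K}.
\]
Thus $R(v)\le\lambda_1+Cd/\sqrt K$. The function $v$ is a linear combination of the ridge functions $\cos(\pi n\cdot x)$ with $n\in\mathbb Z^d$ and $\pi^2|n|^2\le Kd$. Their number is at most
\[
e^d\Bigl(\sum_{l\in\mathbb Z}e^{-\pi^2l^2/K}\Bigr)^d\le\bigl(e(1+\sqrt K)\bigr)^d .
\]
Take $K=C\varepsilon^{-2}$ with $C$ large.
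\end{proof}

\subsection{Energy along the gradient curve}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Let $B$ be the left-hand side of the claimed inequality, and let $u:=u_{\mu_t}$. Integrating along characteristics and using \eqref{eq:flow},
\[
\int a^2\,d\mu_t\le2\int a^2\,d\mu_0+2t\int_0^t\|v_s\|_{L^2(\mu_s)}^2\,ds\le B .
\]
Hence $u^2\le\|\sigma\|_{L^\infty}^2B$ on $\Omega$. By assumption, $\overline W-\int Wu^2\ge\gamma d/2$. For $\beta>0$, Jensen's inequality and \eqref{eq:mcd} give
\[
e^{\beta\gamma d/2}\le\int_\Omega e^{\beta(\overline W-W)}u^2\le\|\sigma\|_{L^\infty}^2B\,e^{\beta^2J^2d/8}.
\]
Take $\beta=2\gamma/J^2$.
\end{proof}

\section{Proof of orthogonality}\label{sec:orth}

By Lemma~\ref{lem:info}, the main task is to bound the overlap of $u^\star$ with a single product $a(\xi)b(\eta)$. We show that a large overlap with such a product would force a large overlap with the constant function, which Hypothesis~\ref{hyp:gamma} excludes.

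\subsection{Estimates on the ground state}

The first lemma is a form of the Neumann condition that is uniform in the dimension.

\begin{lemma}\label{lem:gradient}
Under Hypothesis~\ref{hyp:J}, there is $M=M(J)>0$ such that $|\partial_i\log u^\star(x)|\le M\sqrt{x_i}$ for all $x\in\Omega$ and all $i$.
\end{lemma}

\begin{proof}
Write $x=(s,x')$ with $s=x_i$. Let $V(s,x'):=W(s,x')-W(0,x')$, so that $|V|\le J$. With Neumann conditions in all variables, set
\[
H':=-\Delta_{x'}+W(0,x')-\lambda_1,\qquad T_t:=e^{t\partial_s^2}e^{-tH'} .
\]
The two factors of $T_t$ commute and preserve positivity, and $H-\lambda_1=-\partial_s^2+H'+V$. The Feynman--Kac formula and Duhamel's formula give
\begin{equation}\label{eq:duhamel}
e^{-Jt}T_tu^\star\le u^\star\le e^{Jt}T_tu^\star,\qquad u^\star=T_1u^\star-\int_0^1T_t(Vu^\star)\,dt .
\end{equation}
The kernel of $e^{\partial_s^2}$ is $1+2\sum_{n\ge1}e^{-\pi^2n^2}\cos(\pi ns)\cos(\pi ns')$, which lies between $1/2$ and $2$. So the first relation in \eqref{eq:duhamel}, at $t=1$, shows that
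\[
c\,\varphi(x')\le u^\star(s,x')\le C\varphi(x'),\qquad\text{where }\varphi:=e^{-H'}\int_0^1u^\star(s',\cdot)\,ds' .
\]
The same relation then gives $e^{-tH'}\varphi=T_t\varphi\le CT_tu^\star\le C\varphi$ for $0\le t\le1$.

Let $g$ be a function on $(0,1)$ with $|g|\le1$. Then $e^{t\partial_s^2}g$ is the convolution of the even $2$-periodic extension of $g$ with a Gaussian. Its first two derivatives are bounded by $Ct^{-1/2}$ and $Ct^{-1}$, and the first one vanishes at $s=0$. Hence
\[
|\partial_se^{t\partial_s^2}g(s)|\le C\min(t^{-1/2},s/t)\le C\sqrt s\,t^{-3/4}.
\]
Consequently, if $|f|\le C\varphi$ on $\Omega$, then $|\partial_sT_tf|\le C\sqrt s\,t^{-3/4}\varphi$ for $0<t\le1$. Apply this to $f=u^\star$ and $f=Vu^\star$ in the second relation of \eqref{eq:duhamel}. Since $t^{-3/4}$ is integrable, we get $|\partial_su^\star|\le C\sqrt s\,\varphi\le C\sqrt s\,u^\star$.
\end{proof}

\begin{lemma}\label{lem:constant}
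Under Hypotheses~\ref{hyp:J} and~\ref{hyp:gamma}, $\int_\Omega u^\star\le e^{-\gamma^2d/J^2}$.
\end{lemma}

\begin{proof}
Let $(X_s)$ be the reflected Brownian motion in $\Omega$ with generator $\Delta$ and uniform initial law. This process is stationary. The spectral theorem, the Feynman--Kac formula and Jensen's inequality in time give
\[
e^{-t\lambda_1}\Bigl(\int_\Omega u^\star\Bigr)^2\le\langle1,e^{-tH}1\rangle=\E\exp\Bigl(-\int_0^tW(X_s)\,ds\Bigr)\le\int_\Omega e^{-tW}.
\]
By \eqref{eq:mcd}, $(\int u^\star)^2\le\exp(-t\gamma d+t^2J^2d/8)$. Take $t=4\gamma/J^2$.
\end{proof}

The bound of Lemma~\ref{lem:gradient} leaves only nearly constant exponentials in Lemma~\ref{lem:rigid}.

\begin{lemma}\label{lem:flat}
Let $f\in C^1([0,1])$ be positive, with $\|f\|=1$ and $|(\log f)'(s)|\le M\sqrt s$. Then
\[
\|\log f\|_{L^\infty}\le C(M)\Bigl(h+\sqrt{D_h(f)/h}\Bigr)^{1/4}.
\]
\end{lemma}

\begin{proof}
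Here constants depend only on $M$. Put $\delta:=h+\sqrt{D_h(f)/h}$. The function $f$ takes the value $1$, so $|\log f|\le M$, and we may assume $\delta\le1$. Since $\|f'\|\le M$, Lemma~\ref{lem:rigid} with $\mathcal K=\R$ gives $z$ with $|z|\le M$ and $\|f-e_z\|\le C\delta$. We may take $\phi=1$ there because $f$ and $e_z$ are positive.

Let $\chi:=\log f-\log e_z$. Then $\|\chi\|\le C\delta$ and $|\chi'|\le2M$, so
\[
\|\chi\|_{L^\infty}^2\le\|\chi\|^2+2\|\chi\|\,\|\chi'\|\le C\delta .
\]
On $[0,\ell]$, where $\ell:=z^2/(4M^2)$, the derivative $\chi'=(\log f)'-z$ has constant sign and modulus at least $|z|/2$. Therefore $\|\chi\|^2\ge z^2\ell^3/48$, which gives $|z|\le C\delta^{1/4}$. We conclude by noting that $|\log e_z|\le|z|$.
\end{proof}

\subsection{Overlap with two-scale products}

\begin{proposition}\label{prop:schmidt}
Under Hypotheses~\ref{hyp:J} and~\ref{hyp:gamma}, there are $h=1/q$ and $\alpha_0>0$, depending only on $J$ and $\gamma$, such that
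\[
S:=\max_{\|a\|=\|b\|=1}\int_\Omega u^\star\,a(\xi)b(\eta)\,dx\le e^{-\alpha_0d/2}.
\]
\end{proposition}

\begin{proof}
We leave $h$ free until the end; the constants $C$ do not depend on it. The maximum is attained because $\xi$ takes finitely many values, and we may take $a,b\ge0$. The optimality conditions are $Sa=\int u^\star b\,d\eta$ and $Sb=\int u^\star a\,d\xi$. They show that $a$ and $b$ are bounded and bounded away from zero, so all entropies below are finite.

Write $S=e^{-\alpha d/2}$ with $\alpha\ge0$, and introduce the probability densities
\[
p:=(u^\star)^2,\qquad\widetilde p:=u^\star ab/S .
\]
In this proof, expectations and mutual informations are computed under $\widetilde p$. Since $\widetilde p^{\,2}=S^{-2}p\,a^2b^2$,
\begin{equation}\label{eq:midpoint}
\KL(\widetilde p\,|\,p)+I(\xi;\eta)\le\KL(\widetilde p\,|\,p)+\KL(\widetilde p\,|\,a^2b^2)=\alpha d .
\end{equation}

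Let $f_i$ and $\widetilde f_i$ be the square roots of the conditional densities of $x_i$ given $x_{<i}:=(x_l)_{l<i}$, under $p$ and $\widetilde p$ respectively. We view them as functions of $x_i$ that depend on the parameter $x_{<i}$. The chain rules and \eqref{eq:hellinger} give
\begin{align*}
\KL(\widetilde p\,|\,p)&=\sum_i\E\KL(\widetilde f_i^{\,2}\,|\,f_i^2)\ge\sum_i\E\|\widetilde f_i-f_i\|^2,\\
I(\xi;\eta)&=\sum_iI(\xi;\eta_i\,|\,\eta_{<i})\ge\sum_iI(\xi_i;\eta_i\,|\,\xi_{<i},\eta_{<i})\ge\sum_i\E D_h(\widetilde f_i)^2 .
\end{align*}
The defect $D_h$ is $1$-Lipschitz on $L^2(0,1)$. So \eqref{eq:midpoint} implies $\sum_i\E D_h(f_i)^2\le2\alpha d$.

Up to a factor independent of $x_i$, $f_i^2$ is the integral of $(u^\star)^2$ over $x_{i+1},\dots,x_d$. Lemma~\ref{lem:gradient} therefore gives $|(\log f_i)'(s)|\le M\sqrt s$. Moreover $u^\star=\prod_if_i$. By Lemma~\ref{lem:flat} and Jensen's inequality,
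\[
\E\log u^\star\le\sum_i\E\|\log f_i\|_{L^\infty}\le Cd\bigl(h+\alpha^{1/4}h^{-1/2}\bigr)^{1/4}.
\]
Another application of Jensen's inequality gives
\[
\log\int_\Omega u^\star\ge\E\log\frac{u^\star}{\widetilde p}=-\KL(\widetilde p\,|\,p)-\E\log u^\star .
\]
Combining these two estimates with \eqref{eq:midpoint} and Lemma~\ref{lem:constant}, we obtain
\[
\frac{\gamma^2}{J^2}\le\alpha+C\bigl(h+\alpha^{1/4}h^{-1/2}\bigr)^{1/4}.
\]
Choose $h$ such that $Ch^{1/4}\le\gamma^2/(2J^2)$. The inequality then fails for all $\alpha$ below a positive number $\alpha_0$ that depends only on $J$ and $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:orth}]
Let $u\in\Net_m$ with $\|u\|=1$, and let $h$ and $S$ be as in Proposition~\ref{prop:schmidt}. In the decomposition of Lemma~\ref{lem:info} we have $\sum_l\|a_l\|^2\le1$. Hence
\[
|\langle\Pi_k^hu,u^\star\rangle|\le S\sum_l\|a_l\|\le S\sqrt{3mkd}.
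\]
For the remainder we move the projector onto $u^\star$, so that no regularity of $u$ is needed. By \eqref{eq:cellerror} and \eqref{eq:normalization},
\[
|\langle u-\Pi_k^hu,u^\star\rangle|=|\langle u,u^\star-\Pi_k^hu^\star\rangle|\le\sqrt{Jd/k}.
\]
With $k:=\lceil1/S\rceil$ we get $|\langle u,u^\star\rangle|\le C\sqrt{mdS}\le C\sqrt{md}\,e^{-\alpha_0d/4}$. This proves the first claim with $c=\alpha_0/8$. The second follows by minimizing $\|u^\star-tu\|^2$ over $t\in\R$.
\end{proof}

\section{Examples}\label{sec:examples}

\paragraph{Separable potentials.}
Let $W(x)=\sum_iV(x_i)$ with $V$ bounded and Borel. Theorem~\ref{th:main} gives
\[
\lim_{d\to\infty}\frac{\Lambda_m}{d}=\min_{z\in\R}\Bigl\{z^2+\int_0^1V\,d\nu_z\Bigr\}\qquad\text{whenever }\log m=o(d).
\]
For $V(s)=100\cos(2\pi s)$ we have $\int V\,d\nu_z=100z^2/(z^2+\pi^2)\ge0$, so the limit is $0$. On the other hand, the trial function $\prod_i(1-\cos(2\pi x_i))$ gives
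\[
\frac{\lambda_1}{d}\le\frac23(2\pi^2-100)<-53 .
\]
The ground state has canonical rank one. Thus Proposition~\ref{prop:tensor} has no converse with polynomial overhead.

\paragraph{Interacting chains.}
Let $V:[0,1]^2\to\R$ be bounded and Borel, and let
\[
W(x)=\sum_{i=1}^dV(x_i,x_{i+1}),\qquad x_{d+1}:=x_1 .
\]
If $V(s,s')=f(s)-f(s')+\mathrm{const}$ almost everywhere for some $f$, then $W$ is constant almost everywhere, and we call $V$ trivial.

\begin{proposition}
If $V$ is not trivial, then Hypotheses~\ref{hyp:J} and~\ref{hyp:gamma} hold for all $d\ge3$, with constants depending only on $V$.
\end{proposition}

\begin{proof}
We can take $J=4\sup|V|$. Up to an additive constant, the average of $W$ with $(x_i,x_{i+1})=(s,s')$ held fixed is
\[
\widetilde V(s,s'):=V(s,s')+\int_0^1V(r,s)\,dr+\int_0^1V(s',r)\,dr .
\]
Suppose that $\widetilde V$ is constant almost everywhere. Then $V(s,s')=f_1(s)+f_2(s')$ for some $f_1,f_2$. Substituting this into $\widetilde V$ shows that $f_1+f_2$ is constant, so $V$ is trivial.

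Hence there is a smooth $g$ on $[0,1]^2$ with $|g|\le1$, $\int g=0$ and $\int\widetilde Vg<0$. For $0<t\le1/2$, consider
\[
u:=\prod_{j\le d/2}\bigl(1+tg(x_{2j-1},x_{2j})\bigr)^{1/2}.
\]
Then $\|u\|=1$ and $\|\nabla u\|^2\le C(g)t^2d$. Each term of $W$ shares variables with at most two factors of $u$, so
\[
R(u)\le\overline W+t\lfloor d/2\rfloor\int\widetilde Vg+C(V,g)\,t^2d .
\]
A small fixed $t$ gives Hypothesis~\ref{hyp:gamma}.
\end{proof}

This covers the chains built from the two diagonal benchmarks of \cite{DE}, namely $V=-100\cos(2\pi(s-s'))$ and $V=-100e^{-(s-s')^2/2}$. It also covers the cyclic H\'enon--Heiles chain in a box of fixed side with Neumann conditions.

\section{Conclusion and perspectives}

For extensive potentials on the cube, two-layer networks of subexponential width have, to leading order, the variational power of one exponential neuron. Whenever the constant function makes an error proportional to $d$, exponential width is needed both for the energy per coordinate and for the ground state itself. A stronger convergence theory for the training dynamics cannot remove this obstruction.

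The results are asymptotic. Our constants deteriorate rapidly as $J$ grows, so the bounds say nothing quantitative at $d=8$. Potentials that depend on a fixed number of coordinates, like the benchmarks of \cite{DE}, do not satisfy Hypothesis~\ref{hyp:gamma} uniformly in $d$. We have also not addressed the convergence of the gradient curve in a fixed dimension.

The proofs use that the wave function is a \emph{sum} of ridge functions. They do not apply to deeper networks, or to the exponential of a two-layer network, which represents any positive product state with $d$ ridge functions. They thus give a reason to parametrize $\log u^\star$ rather than $u^\star$ for extensive systems. Two questions remain open. We do not expect the exponent $1/7$ to be optimal. It would also be interesting to determine the limiting energy per coordinate at width $e^{\vartheta d}$ as a function of $\vartheta$; Theorems~\ref{th:main} and~\ref{th:gap} identify its behavior only as $\vartheta\to0$ and $\vartheta\to\infty$.

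\end{document}
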